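\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{First or Last: A Short Proof of the Structure Theorem\\ for Single-Node Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data determine a causal Directed Acyclic Graph (DAG) only up to its Markov Equivalence Class (MEC), and an intervention on one node narrows this class down. The theorem behind the LazyIter algorithm of AhmadiTeshnizi, Salehkaleybar, and Kiyavash describes the outcome: certain edges downstream of the target become directed, while all edges on the other side of its parent set stay undirected. Its proof relies on the completeness of Meek's orientation rules. We give a half-page proof from the definitions, using no orientation rules, graph search, or structure theory of chordal graphs. The main step is an induction that removes one node from an ordering and puts it back either first or last. We also give a one-page derivation of a polynomial bound on the cost of computing the size of an MEC, which implies the counting bound for which the theorem was introduced.
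\end{abstract}

\section{Introduction}
A causal model is usually drawn as a Directed Acyclic Graph (DAG) whose edges lead from causes to their direct effects. The DAGs that observations cannot tell apart form a Markov Equivalence Class (MEC) \citep{verma1990}, and interventions split an MEC into smaller classes \citep{hauser2012}. To choose an experiment, one wants to know which edges it will orient and how many DAGs will remain. \citet[Theorem~1]{lazyiter} described the graph that results from intervening on one node, and built their algorithms for counting and experiment design on this description. In particular, they computed the size of an MEC in $O(2^n2^\Delta(n\Delta+\Delta^3))$ operations, for $n$ nodes and maximum degree $\Delta$.

The difficult part of their theorem is the claim that certain edges stay undirected, since each such edge must be shown to occur in both directions within the class. Their proof checks that none of Meek's four rules orients these edges. The DAGs themselves are supplied by the completeness of the rules under background knowledge \citep[Theorem~4]{meek1995}. That result is much harder than the theorem it serves here; \citet{venkateswaran2024} generalize it and correct an error in its original proof. The other established way to reverse an edge is to reorient part of the graph along a lexicographic or maximum cardinality search \citep{andersson1997,hauser2012,wienobst2021}. This rests on the correctness theorems for those searches on chordal graphs \citep{rose1976,tarjan1984}. Later work describes single-node interventions in terms of descendants and Hasse diagrams, again within the framework of Meek's rules \citep{choo2023,shiragur2023}. For counting, the Clique-Picking algorithm of \citet{wienobst2021,wienobst2023} achieves $O(n^4)$ operations. Its analysis uses lexicographic search, minimal separators, rooted clique trees, and a second recursion for permutations with forbidden prefixes.

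In this paper, we keep the idea of reorienting part of the graph, but we do not search for the new orientation. The ground truth DAG already provides a suitable ordering of the nodes, and a two-case induction rearranges it to begin with any given edge. Our contributions are the following:
\begin{itemize}
\item We prove all four statements of the theorem of \citet{lazyiter} from the definitions. The entire argument is no longer than the original one, even if the proof of Meek's theorem is not counted as part of the latter.
\item As a complement, we obtain the size of an MEC from a single identity, proved by double counting. This gives the $O(n^4)$ bound, and hence the bound of \citet{lazyiter}, without the tools of Clique-Picking.
\end{itemize}

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:structure} presents the theorem and the two lemmas behind it, and Section~\ref{sec:count} treats counting. The full proof of the theorem occupies Appendices~\ref{app:down}--\ref{app:main} and does not depend on Section~\ref{sec:count}.

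\section{Preliminaries}\label{sec:prelim}
\subsection{Graph Terminology}
Let $G(V,E)$ be a finite undirected graph. For $S\subseteq V$, we write $G[S]$ for the induced subgraph, $G-S$ for $G[V\setminus S]$, and $ne(S)$ for the set of nodes outside $S$ that have a neighbor in $S$. Braces around single nodes are dropped, and connected components are identified with their node sets. A clique is a possibly empty set of pairwise adjacent nodes. The parent set of a node $x$ in a DAG $D$ is $pa_D(x)$, and $fa_D(x)=pa_D(x)\cup\{x\}$.

A v-structure is a configuration $a\rightarrow b\leftarrow c$ with $a$ and $c$ distinct and non-adjacent. An orientation of $G$ is \emph{valid} if it has no directed cycle and no v-structure. The second condition says that every parent set is a clique. An ordering of $V$ is a \emph{perfect elimination ordering} (PEO) if the earlier neighbors of each node form a clique. Thus any topological ordering of a valid orientation is a PEO, and directing all edges forward along a PEO gives a valid orientation. The restriction of a PEO to $S$ is a PEO of $G[S]$.

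\subsection{Causal Model}
We work in the setting of \citet{lazyiter}. The graph $G$ is a chain component of an essential graph, so it is an undirected connected chordal graph (UCCG). Its class $MEC(G)$ consists of its valid orientations, one of which is the ground truth. Two members are equivalent under an intervention on $v$ when deleting the edges into $v$ leaves them with the same skeleton \citep{hauser2012}, that is, when $v$ has the same parents in both.

\begin{definition}\label{def:result}
Let $P$ be the parent set of $v$ in some member of $MEC(G)$, and let
$$\mathbf{D}_v^P=\{D\in MEC(G): pa_D(v)=P\}.$$
The interventional essential graph $\mathcal{P}_v^P(G)$ has skeleton $G$. An edge is directed as $a\rightarrow b$ if all members of $\mathbf{D}_v^P$ contain $a\rightarrow b$, and it is undirected if both directions occur in $\mathbf{D}_v^P$.
\end{definition}

\section{First or Last}\label{sec:structure}
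Let $R=\mathcal{P}_v^P(G)$, and let $B$ be the component of $v$ in $G-P$. The nodes outside $P\cup\{v\}$ fall into three groups: those that $P$ separates from $v$, the children of $v$, and the rest.\footnote{The displayed definition of $D_R$ in \citet{lazyiter} does not remove $v$, but their figure and proof do, as the third statement requires.} In symbols,
$$A_R=V\setminus(B\cup P),\qquad C_R=ne(v)\setminus P,\qquad D_R=B\setminus(C_R\cup\{v\}).$$

\begin{theorem}[\citealp{lazyiter}]\label{thm:main}
For every UCCG $G$ and every $R=\mathcal{P}_v^P(G)$:
\begin{enumerate}
\item No edge of $G$ joins $A_R$ to $C_R\cup D_R\cup\{v\}$.
\item Each edge between $a\in P$ and $b\in C_R$ appears in $R$ as $a\rightarrow b$.
\item Each edge between $a\in C_R\cup P$ and $b\in D_R$ appears in $R$ as $a\rightarrow b$.
\item Each edge with both ends in $A_R\cup P$ is undirected in $R$.
\end{enumerate}
\end{theorem}

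The first of our two lemmas says that no edge leaves $B$. It is the shortest-path argument that \citet{lazyiter} use for their third statement, applied to all of $B$ at once.

\begin{lemma}\label{lem:down}
Let $D$ be a valid orientation of $G$, and let $B$ be the component of a node $v$ in $G-pa_D(v)$. Then every node of $B$ is reachable from $v$ by a directed path, and no edge of $D$ points from $B$ to $V\setminus B$.
\end{lemma}

As no edge leaves $B$, we may replace the orientation of $G[A_R\cup P]$ by any valid one without changing the result of the intervention. For the fourth statement, we therefore only need a PEO of this subgraph that begins with a chosen edge.

\begin{lemma}\label{lem:first}
If a graph has a PEO, then for every clique $K$ it has a PEO that begins with the nodes of $K$, in any prescribed order.
\end{lemma}

The statement is classical \citep{rose1970}. It is usually derived from chordality, through the theorem of \citet{dirac1961} on simplicial nodes or through a graph search. Neither is needed when a PEO is already at hand. We remove its last node, rearrange the others by induction, and put the node back first if it lies in $K$ and last if it does not. So short an induction may well be folklore. Our point is that it replaces everything for which the original proof needs Meek's theorem.

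Taking $K=P\cup\{v\}$ with $v$ after $P$, the lemma also shows that every clique $P\subseteq ne(v)$ is a possible parent set of $v$. This gives the correspondence between cliques and intervention results in Proposition~1 of \citet{lazyiter}.

\section{Computing Size of MEC}\label{sec:count}
Sets that no edge leaves are also convenient subproblems for counting. Working with them, we never have to compute an essential graph.

\begin{definition}
For $S\subseteq V$, an \emph{$S$-orientation} directs all edges with at least one end in $S$ so that no edge leaves $S$, there is no directed cycle, and the parents of each node of $S$ form a clique. The number of $S$-orientations is denoted by $w(S)$.
\end{definition}

We have $w(\emptyset)=1$ and $w(V)=|MEC(G)|$. The conditions apply to each component of $G[S]$ separately, so $w(S)$ is the product of the values of $w$ on these components. For a nonempty connected set $B$ and a clique $K$, put
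$$
t_B(K)=\begin{cases}|K\cap B|!\; w(B\setminus K)&\text{if } ne(B)\subsetneq K\subseteq ne(B)\cup B,\\ 0&\text{otherwise.}\end{cases}
$$
In the first case, $t_B(K)$ counts the $B$-orientations in which $K\cap B$ comes before the rest of $B$. Placing a whole clique first, with a factorial for its internal order, is the idea of \citet{wienobst2021}. The obstacle is that one orientation can begin with several cliques. They assign each orientation to a single clique by means of a rooted clique tree. We let the repetitions cancel instead, using the next lemma.

\begin{lemma}\label{lem:invariant}
For every real function $g$ on the subsets of $V$, the sum $\sum_{x\in V}\big[g(fa_D(x))-g(pa_D(x))\big]$ is the same for all $D\in MEC(G)$.
\end{lemma}

This is a case of the invariance of the standard imset \citep{studeny2005}, and the proof we include is the passage to the characteristic imset \citep{studeny2010}. We are not aware of an earlier statement of the following consequence.

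\begin{proposition}\label{prop:count}
Fix any $D_0\in MEC(G)$. For every nonempty connected set $B\subseteq V$,
\begin{equation}\label{eq:count}
w(B)=\sum_{x\in V}\big[t_B(fa_{D_0}(x))-t_B(pa_{D_0}(x))\big].
\end{equation}
\end{proposition}

For example, let $G$ consist of the triangles $\{1,2,3\}$ and $\{2,3,4\}$, and let $D_0$ follow the ordering $2,3,1,4$. After cancellation, $w(V)=t_V(\{1,2,3\})+t_V(\{2,3,4\})-t_V(\{2,3\})=6+6-2=10$.

\begin{algorithm}[ht]
\caption{Counting by Cancellation}\label{alg:count}
\begin{algorithmic}[1]
\STATE \textbf{Input:} UCCG $G(V,E)$
\STATE \textbf{Output:} $|MEC(G)|$
\STATE Find some $D_0\in MEC(G)$
\STATE $\mathcal{K}\leftarrow\{pa_{D_0}(x):x\in V\}\cup\{fa_{D_0}(x):x\in V\}$
\STATE Create a table entry for each $K\in\mathcal{K}$ and each component $B$ of $G-K$
\STATE In order of increasing $|B|$, fill each entry with $w(B)$ using \eqref{eq:count}
\STATE \textbf{return} $w(V)$
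\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:count} evaluates this identity. Suppose that $K\in\mathcal{K}$ falls under the first case in the definition of $t_B$. Since $K$ contains $ne(B)$, every component of $G-K$ lies inside $B$ or is disjoint from it, and $w(B\setminus K)$ is the product of $w$ over those inside $B$. Since $K$ meets $B$, these are smaller than $B$, and their entries have already been filled. The table contains $w(V)$ because $\emptyset\in\mathcal{K}$. Hence the algorithm is correct.

To find $D_0$, repeatedly delete a node whose remaining neighbors form a clique. Such a node always exists, because every induced subgraph has a PEO, and the reversed deletion order is a PEO of $G$. Even by brute force this takes $O(n^4)$ operations. The table has at most $2n^2$ entries and is set up in $O(n^3)$ operations. For each entry, we find $ne(B)$ in $O(n^2)$ operations and evaluate $2n$ terms in $O(n)$ operations each, testing one node per component of $G-K$ for membership in $B$. The total is $O(n^4)$ arithmetic operations on integers of $O(n\log n)$ bits. This lies within the bound $O(2^n2^\Delta(n\Delta+\Delta^3))$ of \citet{lazyiter}. It matches the worst-case bound of Clique-Picking and does not improve on it.

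\section{Conclusion}
We proved the structure theorem for single-node interventions from two elementary facts: no edge leaves the component of the target once its parents are removed, and a PEO can be rearranged to begin with any clique. The first fact, together with a cancellation argument, also gives the size of an MEC in polynomial time. We did not revisit the experiment design algorithms of \citet{lazyiter}. It would be interesting to know whether the same subproblems simplify their dynamic program for passive learning.

\appendix
\section{Appendices}

\subsection{Proof of Lemma \ref{lem:down}}\label{app:down}
\begin{proof}
Take a shortest path in $G[B]$ from $v$ to a node $b$. Its first edge, if any, points away from $v$, because $B$ contains no parent of $v$. The path has no chords, so a forward edge followed by a backward edge would be a v-structure. Hence the path is directed. Any neighbor $a\notin B$ of $b$ is a parent of $v$, so $b\rightarrow a$ would close a directed cycle.
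\end{proof}

\subsection{Proof of Lemma \ref{lem:first}}\label{app:first}
\begin{proof}
Permuting a clique at the beginning of a PEO gives another PEO, so it suffices to begin with some clique containing $K$. We use induction on the number of nodes of the graph $H$, the empty graph being trivial. Let $s$ be the last node of a PEO of $H$. Then $ne(s)$ is a clique and $H-s$ has a PEO.
\begin{itemize}
\item If $s\notin K$, take a PEO of $H-s$ that begins with $K$, and put $s$ last.
\item If $s\in K$, take a PEO of $H-s$ that begins with $ne(s)$, and put $s$ first. The ordering begins with the clique $\{s\}\cup ne(s)\supseteq K$. It is a PEO because no node after this clique is adjacent to $s$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Let $D$ be any member of $\mathbf{D}_v^P$. By Lemma~\ref{lem:down}, no edge of $D$ leaves $B=C_R\cup D_R\cup\{v\}$.
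\begin{enumerate}
\item $B$ is a component of $G-P$, and $A_R$ is the union of the other components.
\item The edge $b\rightarrow a$ would leave $B$.
\item The edge $b\rightarrow a$ would leave $B$ if $a\in P$, and would form the v-structure $v\rightarrow a\leftarrow b$ if $a\in C_R$.
\item Let $a$ and $b$ be adjacent in $G[A_R\cup P]=G-B$. This graph inherits a PEO from $D$, so by Lemma~\ref{lem:first} it has one that begins with $a,b$. Reorient $G-B$ along it, and keep all other edges of $D$. As no edge leaves $B$, no directed cycle arises, and the parents of a node outside $B$ are its earlier neighbors in this PEO, which form a clique. The nodes of $B$, including $v$, keep their parents. We have thus found a member of $\mathbf{D}_v^P$ containing $a\rightarrow b$. By symmetry, another member contains $b\rightarrow a$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Lemma \ref{lem:invariant}}
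\begin{proof}
Define $h$ recursively by $g(X)=\sum_{K\subseteq X}h(K)$. The term of $x$ is the sum of $h(K)$ over the sets $K$ with $x\in K\subseteq fa_D(x)$. These are exactly the cliques whose last node in a fixed topological ordering of $D$ is $x$. So the total is the sum of $h$ over all nonempty cliques of $G$, which does not depend on $D$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}
\begin{proof}
Write $N=ne(B)$. Complete each $B$-orientation by orienting $G-B$ as in $D_0$. Since no edge leaves $B$, this gives a set $\mathbf{F}$ of $w(B)$ valid orientations of $G$. For $D\in\mathbf{F}$ and $K\subseteq V$, let
$$
g_D(K)=\begin{cases}1&\text{if } N\subsetneq K\subseteq N\cup B\text{ and $D$ has no edge from $B\setminus K$ to $K$},\\0&\text{otherwise.}\end{cases}
$$
Let $K$ be a clique with $N\subsetneq K\subseteq N\cup B$. A member $D\in\mathbf{F}$ with $g_D(K)=1$ is specified by a linear order of $K\cap B$ and a $(B\setminus K)$-orientation. Every such pair occurs, because it creates no directed cycle and the nodes of $K\cap B$ have all their parents in the clique $K$. Hence $t_B(K)=\sum_{D\in\mathbf{F}}g_D(K)$. For all other cliques, both sides are zero.

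The right side of \eqref{eq:count} is therefore
$$
\sum_{D\in\mathbf{F}}\sum_{x\in V}\big[g_D(fa_{D_0}(x))-g_D(pa_{D_0}(x))\big]
=\sum_{D\in\mathbf{F}}\sum_{x\in V}\big[g_D(fa_{D}(x))-g_D(pa_{D}(x))\big],
$$
by Lemma~\ref{lem:invariant}. It remains to show that each inner sum on the right equals $1$.

Fix $D\in\mathbf{F}$, and choose $v\in B$ with no parent in $B$, so that $pa_D(v)\subseteq N$. The component of $v$ in $G-pa_D(v)$ contains $B$ and $N\setminus pa_D(v)$, and by Lemma~\ref{lem:down} all these nodes are reachable from $v$. As no edge leaves $B$, it follows that $pa_D(v)=N$ and that every other node of $B$ has a parent in $B$. There are three kinds of terms:
\begin{itemize}
\item For $x=v$, the term is $g_D(N\cup\{v\})-g_D(N)=1-0$.
\item For $x\notin B$, the set $fa_D(x)$ is disjoint from $B$, so the term is $0-0$.
\item For $x\in B\setminus\{v\}$, both $pa_D(x)$ and $fa_D(x)$ lie in $N\cup B$ and meet $B$, and one contains $N$ if and only if the other does. The same edges enter both sets from outside, since $x$ has no child in $pa_D(x)$ and no parent outside it. So $g_D$ agrees on the two sets, and the term is $0$.\qedhere
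\end{itemize}
\end{proof}

\end{document}
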